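# Structure functions of the one-dimensional log-gas and a boundary Liouville field for every central charge $c>1$

Claude

*Autonomous unpublished manuscript*

> Forrester, Jancovici and McAnally found a functional equation under $\beta\mapsto4/\beta$ for the structure function of the one-dimensional log-gas. They conjectured a polynomial form for its small $k$ coefficients, and observed that the polynomials they computed vanish only on the circle $|\beta|=2$. We establish the polynomial form and the functional equation for structure functions of every order and all $\beta>0$. Our main result is that these expansions, continued to $\beta<0$ or to $|\beta|=2$, $\beta\ne2$, give the truncated correlations of a real random field. Put $\beta=-2b^2$ and $Q=b+1/b>0$. On a circle, this field has the only law with finite moments that satisfies the boundary Ward identities of Liouville theory on a disc, with one central insertion and no bulk potential. It is the scaling limit of an explicit gas with positive weights. For $Q>2$ it is the known field built from Gaussian multiplicative chaos. The construction also covers $0<Q<2$, that is, central charge $1<c<25$, where the chaos construction is unavailable.

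## 1. Introduction

The one-component log-gas is the system of $N$ points $X_1,\dots,X_N$ on a ring of length $L$ with probability density proportional to
$$\prod_{i<j}|z_i-z_j|^\beta,\qquad z_j=e^{ihX_j},\quad h=2\pi/L. \tag{1.1}$$
Write $\hat n(k)=\sum_je^{ikX_j}$ for $k\in h\mathbb Z$. For $r\ge2$ and $\mathbf k=(k_1,\dots,k_r)$ with sum zero, the structure function of order $r$ is
$$S_r(\mathbf k;\beta)=\lim L^{-1}\langle\hat n(k_1)\cdots\hat n(k_r)\rangle^T,\qquad N,L\to\infty,\quad N/L=\rho. \tag{1.2}$$
Here $T$ denotes the joint cumulant. The limit is a weak one: we multiply by a smooth compactly supported function and by $h^{r-1}$, sum over $\mathbf k$, and compare with the integral against $d\mathbf k=dk_1\cdots dk_{r-1}$.

Forrester, Jancovici and McAnally [1] studied $f(k;\beta)=\pi\beta S_2(k,-k;\beta)/k$ for small $k>0$. Starting from Ha's formula for rational $\beta$, they showed that its analytic continuation obeys $f(k;\beta)=f(-2k/\beta;4/\beta)$. They conjectured that
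$$f(k;\beta)=\sum_{j\ge0}p_j(\beta/2)\Big(\frac{k}{\pi\beta\rho}\Big)^j \tag{1.3}$$
with polynomials $p_j$, computed these for $j\le9$, and found all their zeros on the unit circle.

Witte and Forrester [2] treated the expansion by loop equations and gave a finite $N$ form of the functional equation. The polynomial $p_{10}$ was found in [3]. Probabilistic formulas for the correlations at all $\beta>0$ are now available [4, 5], and the pair correlation is known to be holomorphic for $\operatorname{Re}\beta>0$ [6]. Our purpose is to identify the system that (1.3) describes on the circle where the zeros were found. For this we first need its analogue for every $r$.

Put $K(\mathbf k)=\frac12\sum_a|k_a|$ and $k_J=\sum_{a\in J}k_a$. The hyperplanes $k_J=0$, with $J$ a nonempty proper subset of the indices, cut the space of wavenumbers into open *chambers*.

**Theorem 1.** *There are functions $p_{r,j}(x;\mathbf k)$, $j\geq0$, which are polynomials of degree at most $j$ in $x$ and, on each chamber, homogeneous polynomials of degree $j+r-1$ in $\mathbf k$. They satisfy $p_{r,j}(1/x;\mathbf k)=(-x)^{-j}p_{r,j}(x;\mathbf k)$, and the following hold for every $\beta>0$.*

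*The limit (1.2) exists in the region $K(\mathbf k)<2\pi\rho$ and is a locally bounded function there. For $\mathbf k$ in a chamber with $K(\mathbf k)=1$, the function*
$$f_r(t;\beta)=\rho^{-1}(\pi\beta\rho/t)^{r-1}S_r(t\mathbf k;\beta),\qquad 0<t<2\pi\rho,$$
*continues analytically to the $t$-plane cut along $(-\infty,-\pi\beta\rho]$ and $[2\pi\rho,\infty)$. Its Taylor series and functional equation are*
$$f_r(t;\beta)=\sum_{j\ge0}p_{r,j}(\beta/2;\mathbf k)\Big(\frac t{\pi\beta\rho}\Big)^j,\qquad f_r(t;\beta)=f_r\Big(-\frac{2t}\beta;\frac4\beta\Big). \tag{1.4}$$

Now set $\beta=-2b^2$ and suppose that
$$Q:=b+1/b>0. \tag{1.5}$$
Then either $b>0$, so that $\beta<0$, or $|b|=1$ with $\operatorname{Re}b>0$, so that $|\beta|=2$ and $\beta\ne2$. For large $N$, (1.1) defines no probability measure at these values. Nevertheless the continued series describe one. Write $\hat f(k)=\int f(X)e^{-ikX}dX$.

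**Theorem 2.** *Assume (1.5) and let $\mu>0$. For $\mathbf k$ in a chamber, the series*
$$-\frac{\mu^{2-r}}{|k_1\cdots k_r|}\sum_{j\ge1}p_{r,j}(-b^2;\mathbf k)\Big(\frac t{b\mu}\Big)^j \tag{1.6}$$
*converges near $t=0$ and continues analytically along $t>0$. Call its value at $t=1$ $T_r(\mathbf k)$. There is a real, centred, translation invariant random tempered distribution $\phi$ on the line such that*
$$\langle\phi(f_1)\cdots\phi(f_r)\rangle^T=\int T_r(\mathbf k)\prod_a\hat f_a(k_a)\,d\mathbf k \tag{1.7}$$
*for all $r\ge2$ and all $\hat f_a\in C_c^\infty(\mathbb R\setminus\{0\})$.*

This field is the thermodynamic limit of a field on the circle, which is characterized by a symmetry. Write $\phi(\theta)=\sum_n\phi_ne^{-in\theta}$, considered modulo constants. An orientation preserving diffeomorphism $\psi$ and a vector field $v$ act by
$$\mathcal T_\psi\phi=\phi\circ\psi+Q\log\psi',\qquad\delta_v\phi=v\phi'+Qv'.$$
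For $P>0$, let $\Sigma_v$ be the variation under $\delta_v$ of the action $\sum_{n>0}n|\phi_n|^2-P\phi_0$. It is linear in $v$ and vanishes for $v=1$. For $v=e^{in\theta}$ with $n\ge1$ it is given by
$$i\Sigma_v=\sum_{j=1}^{n-1}j(n-j)\phi_j\phi_{n-j}-n(P+Qn)\phi_n, \tag{1.8}$$
and $\Sigma_{\bar v}=\overline{\Sigma_v}$. The Ward identities are
$$\langle\delta_vF\rangle=\langle\Sigma_vF\rangle \tag{1.9}$$
for all trigonometric polynomials $v$ and all polynomials $F$ in the $\phi_n$, $n\ne0$.

Let $\xi$ be the real Gaussian field with $\langle\xi_n\xi_m\rangle=\delta_{n,-m}/|n|$ and $\xi_0=0$. For $0<b<1$, let $M$ be the total mass of its multiplicative chaos $:\!e^{b\xi}\!:d\theta$. Weighting the law of $\xi$ by $M^{-P/b}$ gives the boundary field of Liouville theory on the disc, with central charge $c=1+6Q^2>25$, no bulk potential, and an insertion at the centre [7, 8].

For $1<c<25$ the exponent $b$ is complex and this recipe fails. Probabilistic work in that range, such as [9], uses fields that are locally free. We know of no earlier construction there of a probability law satisfying (1.9) with $P>0$.

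We obtain one from a second gas. For $\hbar>0$ put
$$q_1=e^{-\hbar b},\quad q_2=e^{-\hbar/b},\quad q=q_1q_2=e^{-\hbar Q},\quad u=e^{-\hbar P},$$
$$\zeta(w)=\frac{(1-w)(1-qw)}{(1-q_1w)(1-q_2w)},\qquad\kappa=\frac{1-q}{(1-q_1)(1-q_2)}.$$
Give a configuration of any number $N\ge0$ of points $z_j=e^{i\theta_j}$ the weight
$$\frac{(u\kappa)^N}{N!}\prod_{i\ne j}\zeta(z_i/z_j)\prod_j\frac{d\theta_j}{2\pi}, \tag{1.10}$$
and let $\Xi$ be the total weight. Under (1.5), $q_1$ and $q_2$ lie in the unit disc and are real or complex conjugate. Hence $\kappa>0$ and $\zeta(w)\zeta(1/w)=|\zeta(w)|^2$ for $|w|=1$, so the weights are nonnegative.

**Theorem 3.** *Assume (1.5) and let $P>0$.*

*(a) Exactly one probability law $\nu_{Q,P}$ on real distributions modulo constants has finite moments of all orders in the $\phi_n$ and satisfies (1.9).*

*(b) The gas (1.10) is normalizable. As $\hbar\to0$ the variables $\phi_n=-\hbar\sum_jz_j^n$, $n\ne0$, converge to $\nu_{Q,P}$ in joint moments and finite-dimensional laws. Moreover*
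$$\frac{\partial^2}{\partial P^2}\log\Xi\longrightarrow\frac{\partial^2}{\partial P^2}\log\frac{\Gamma(1+bP)\Gamma(1+P/b)}P. \tag{1.11}$$

*(c) The law $\nu_{Q,P}$ is quasi-invariant under $\mathcal T_\psi$ for every smooth $\psi$, with density (6.1).*

*(d) For $0<b<1$ it is the law of $\xi$ weighted by $M^{-P/b}$.*

Up to a factor $e^{A+BP}$, the ratio in (1.11) is the Liouville one-point function of the disc without bulk potential [10, 8]. Here it arises from positive weights for every $Q>0$.

In Section 2 we solve the loop equations of (1.1) for complex parameters, with bounds uniform in $N$. The operator used there is the Lax operator of Nazarov and Sklyanin [11], whose block structure was studied by Mickler and Moll [12]. For real $\beta$, related bounds were obtained from Jack polynomials in [13]. Theorem 1 is derived in Section 3. In Section 4 we turn the loop equations into (1.9) by the Gaussian shift that usually relates Coulomb gases to Liouville theory.

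Section 5 contains the main step, the proof of positivity. The weight (1.10) is the instanton integrand of Moore, Nekrasov and Shatashvili [14]. Its positivity for $q_2=\bar q_1$ was used by Felder and Müller-Lennert [15], and our residue identity is a form of Nekrasov's equations [16]. We were led to it by the integral formulas for commuting Macdonald operators in [17]. Section 6 treats quasi-invariance and the thermodynamic limit, and the last section collects some consequences. Two technical arguments are given in appendices.

## 2. Solving the loop equations

Put $x=\beta/2$ and $y_n=\sqrt x\sum_jz_j^n$ for $n\ne0$. For $n\ge1$ define
$$\Lambda_n=(1-sn)y_n+g\sum_{j=1}^{n-1}y_jy_{n-j}+g\sum_{m\ne0,-n}m\,y_{m+n}\frac\partial{\partial y_m}-n\frac\partial{\partial y_{-n}}. \tag{2.1}$$
Let $F$ be a polynomial in the $y_m$. Multiply (1.1) by $z_i^nF$, apply $z_i\partial/\partial z_i$, sum over $i$ and integrate. Using
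$$\frac{(z^n-w^n)(z+w)}{z-w}=z^n+w^n+2\sum_{j=1}^{n-1}z^jw^{n-j},$$
we obtain the loop equations
$$\langle\Lambda_nF\rangle=0\qquad\text{for}\quad s=\frac{x-1}{xN},\quad g=\frac{\sqrt x}{xN}. \tag{2.2}$$
Their mirror images under $y_m\leftrightarrow y_{-m}$ hold too. We now regard these as equations for a linear functional, with $s$ and $g$ arbitrary complex numbers. Monomials whose indices do not sum to zero are always given average zero.

Let $\mathcal F=\bigoplus_m\mathcal F_m=\mathbb C[y_1,y_2,\dots]$, with $\deg y_j=j$. Give it the inner product for which $\|1\|=1$ and $j\,\partial/\partial y_j$ is adjoint to $y_j$. Let $(\cdot,\cdot)$ be the bilinear form that agrees with this inner product on real polynomials, and let $e^-$ be the mirror image of $e\in\mathcal F$.

Let $\mathcal A_d$ be the span of the products $fe^-$ with $f,e\in\mathcal F_m$, $m\le d$. Let $\mathcal I_d\subset\mathcal A_d$ be spanned by the $\Lambda_n(fe^-)$ with $n+\deg f=\deg e\le d$, and by their mirror images. A *solution to degree $d$* is a linear functional on $\mathcal A_d$ that vanishes on $\mathcal I_d$ and has $\langle1\rangle=1$. It is described by operators $G_m$ on $\mathcal F_m$ through
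$$\langle fe^-\rangle=(e,G_mf).$$

Let $W(s,g)$ be the numerical range of the matrix $\begin{pmatrix}0&g\\g&s\end{pmatrix}$. It is compact and convex, and contains $0$.

**Proposition 4.** *If $\delta=\operatorname{dist}(1,dW(s,g))>0$, there is exactly one solution to degree $d$. It is holomorphic in $(s,g)$, and*
$$\|G_m\|\le(1+|s|/\delta)^m,\qquad m\le d. \tag{2.3}$$
*For $s=0$ it has $G_m=1$. If $s<0$ and $g$ is purely imaginary, the hypothesis holds for all $d$, and*
$$\|G_m\|\le1,\qquad\|G_m-1\|\le m|s|. \tag{2.4}$$

*Proof.* Let $\mathcal H_m=\bigoplus_{j=0}^mw^j\mathcal F_{m-j}$, with the powers of $w$ orthonormal. Thus $\mathcal H_{m+1}=\mathcal F_{m+1}\oplus w\mathcal H_m$. Define $B:\mathcal F_{m+1}\to\mathcal H_m$ by
$$Bf=\sum_jw^{j-1}j\frac{\partial f}{\partial y_j},\qquad\text{so that}\quad B^*(w^{j-1}f)=y_jf,\quad B^*B=m+1.$$
Define $L_m$ on $\mathcal H_m$ by
$$L_0=0,\qquad L_{m+1}=\begin{pmatrix}0&-gB^*\\-gB&s+L_m\end{pmatrix}. \tag{2.5}$$
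Explicitly,
$$L_m(w^lf)=sl\,w^lf-g\sum_{j=1}^lw^{l-j}y_jf-g\sum_{j\ge1}w^{l+j}j\frac{\partial f}{\partial y_j}. \tag{2.6}$$

We first bound the numerical range of $L_m$. For real $s,g$, let $\lambda\ge\max(0,s)$ solve $\lambda(\lambda-s)=g^2$. If $L_m\le m\lambda$, then
$$(m+1)\lambda-L_{m+1}\ge\begin{pmatrix}(m+1)\lambda&gB^*\\gB&\lambda-s\end{pmatrix}\ge0.$$
So $L_m\le m\lambda$ for all $m$.

For complex parameters, the Hermitian part of $e^{i\vartheta}L_m$ is $L_m$ with parameters $\operatorname{Re}(e^{i\vartheta}s)$ and $\operatorname{Re}(e^{i\vartheta}g)$. The same is true of the $2\times2$ matrix. Comparing support functions, the numerical range of $L_m$ lies in $mW$. Since $s+L_m$ is a compression of $L_{m+1}$,
$$\|(1-s-L_m)^{-1}\|\le1/\delta,\qquad m<d.$$
We may therefore define
$$R_m=(1-L_m)(1-s-L_m)^{-1}=1+s(1-s-L_m)^{-1}.$$

Given a solution, define $H_m$ on $\mathcal H_m$ by
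$$(w^le,H_mw^jf)=\begin{cases}\langle fe^-\rangle,&j=l,\\ g\langle y_{j-l}fe^-\rangle,&j\ne l.\end{cases}$$
Then $H_0=1$ and
$$H_{m+1}=\begin{pmatrix}G_{m+1}&gG_{m+1}B^*\\gBG_{m+1}&H_m\end{pmatrix}. \tag{2.7}$$
Take $\deg e=n+\deg f=m+1$. By (2.6), the terms of $\Lambda_n(fe^-)$ that do not differentiate $e^-$ sum to $e^-B^*(1-s-L_m)w^{n-1}f$. The other terms have average $-(Be,H_mw^{n-1}f)$. So the loop equations, and the transposes of their mirror images, read
$$G_{m+1}B^*(1-s-L_m)=B^*H_m,\qquad(1-s-L_m)BG_{m+1}=H_mB. \tag{2.8}$$

We claim that $H_m=U_m(1-L_m)$ for some $U_m$ commuting with $L_m$. This holds with $U_0=1$. If it holds for $m$, then (2.8) gives $G_{m+1}B^*=B^*U_mR_m$ and $BG_{m+1}=U_mR_mB$. By (2.5) and (2.7) it then holds for $m+1$, with
$$G_{m+1}=\frac{B^*U_mR_mB}{m+1},\qquad U_{m+1}=G_{m+1}\oplus U_mR_m. \tag{2.9}$$
This proves uniqueness.

Conversely, (2.9) defines rational functions of $(s,g)$ that are regular where $\delta>0$. At the points (2.2) we have $W=[-1/(xN),1/N]$. For $N>d$ these rational functions therefore give the log-gas averages, and satisfy the loop equations. Such points are Zariski dense in $\mathbb C^2$, so the equations hold identically. This proves existence.

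Since $B/\sqrt{m+1}$ is an isometry, (2.9) gives
$$\|U_{m+1}\|\le\|U_mR_m\|,\qquad\|U_{m+1}-1\|\le\|U_mR_m-1\|.$$
This yields (2.3) and the statement for $s=0$. If $s<0$ and $g$ is imaginary, $W$ lies in the closed left half-plane. Then $\delta=1$, and $\|(1-L_m)v\|\le\|(1-s-L_m)v\|$ for every vector $v$. Hence $\|R_m\|\le1$ and $\|R_m-1\|\le|s|$, which gives (2.4). ∎

## 3. The functional equation

Let $C(n_1,\dots,n_r)$ be the cumulants of the solution, taken to be zero if an argument vanishes. Apply the loop equation to a formal exponential $F=\exp\sum_it_iy_{n_i}$, divide by $\langle F\rangle$, and extract the multilinear term. For $n>0$ and a list $I$ of further arguments with sum $-n$, this gives
$$\begin{aligned}(1-sn)C(n,I)={}&n\,\delta_{r,2}-g\sum_{j=1}^{n-1}C(j,n-j,I)-g\sum_{i\in I}n_i\,C(n+n_i,I\setminus i)\\&-g\sum_{J\subset I,\ 0<-n_J<n}C(-n_J,J)\,C(n+n_J,I\setminus J).\end{aligned} \tag{3.1}$$
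This is a recursion, in $a+l$, for the coefficient $C_{a,l}$ of $s^ag^l$.

By induction and dominated convergence, $h^{a+l+1}C_{a,l}(\mathbf n)$ is bounded when $h\mathbf n$ is bounded. It also has a limit $c_{a,l}(\mathbf k)$ when $h\to0$ and $h\mathbf n$ tends to a point $\mathbf k$ of a chamber. The formal series $c=\sum\sigma^a\tau^lc_{a,l}$ satisfies
$$\begin{aligned}(1-\sigma k)c(k,I)={}&k\,\delta_{r,2}-\tau\int_0^kc(k',k-k',I)\,dk'-\tau\sum_{i\in I}k_i\,c(k+k_i,I\setminus i)\\&-\tau\sum_{J\subset I,\ 0<-k_J<k}c(-k_J,J)\,c(k+k_J,I\setminus J).\end{aligned} \tag{3.2}$$
The bound (2.3) allows us to sum this series. The details are in Appendix A.

**Proposition 5.** *On each chamber, $c_{a,l}$ is a homogeneous polynomial of degree $a+l+1$. For $(\sigma,\tau)\in\mathbb C^2$, the series*
$$c(\mathbf k;t\sigma,t\tau)=\sum_{m\ge0}t^m\sum_{a+l=m}\sigma^a\tau^lc_{a,l}(\mathbf k)$$
*converges near $t=0$ and continues analytically to $\{t:1\notin tK(\mathbf k)W(\sigma,\tau)\}$. In the region of $\mathbf k$ where $1\notin K(\mathbf k)W(\sigma,\tau)$, its value at $t=1$ is locally bounded and is the weak limit of $hC(\mathbf k/h)$ at $(s,g)=(h\sigma,h\tau)$.*

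Induction in (3.2) shows that $c_{a,l}=0$ unless $l-(r-2)$ is even and nonnegative. Define
$$p_{r,j}(x;\mathbf k)=\sum_{a+2m=j}(x-1)^ax^m\,c_{a,r-2+2m}(\mathbf k). \tag{3.3}$$
Each term has the degrees and the symmetry under $x\mapsto1/x$ stated in Theorem 1.

For the log-gas, (2.2) gives
$$\sigma=\frac{x-1}{\pi\beta\rho},\qquad\tau=\frac{\sqrt x}{\pi\beta\rho},\qquad W(\sigma,\tau)=\Big[-\frac1{\pi\beta\rho},\frac1{2\pi\rho}\Big].$$
Proposition 5 then shows that $S_r=x^{-r/2}c/2\pi$ for $K<2\pi\rho$. Since $c(t\mathbf k;\sigma,\tau)=t\,c(\mathbf k;t\sigma,t\tau)$, it also gives the continuation to the cut plane and the series in (1.4). The functional equation holds term by term. This proves Theorem 1.

The first coefficients are explicit. At $s=0$ the solution is Gaussian, so $p_{2,0}=|k_1|$ and $p_{r,0}=0$ for $r\ge3$. At order $\sigma\tau^{r-2}$ with $r\geq3$, (3.2) becomes
$$c_{1,r-2}(k,I)=-\sum_{i\in I}|k_i|\operatorname{sgn}(k+k_i)\,c_{1,r-3}(k+k_i,I\setminus i).$$
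We have $c_{1,0}(k,-k)=k^2$ and $\sum_{i\in I}(k+k_i)=(r-2)k$, so induction gives
$$p_{r,1}(x;\mathbf k)=(-1)^r(r-2)!\,(x-1)\,|k_1\cdots k_r|. \tag{3.4}$$

As a check, for $r=3$ the recursion gives $c=-\sigma\tau\prod_a|k_a|/(1-\sigma|k_a|)+O(\tau^3)$. Substituting this into the equation for $r=2$ yields
$$p_3=(x-1)^3+\tfrac16x(x-1),\qquad p_4=(x-1)^4+\tfrac12x(x-1)^2,$$
in agreement with [1].

## 4. The loop equations as Ward identities

From now on we assume (1.5) and take
$$s=-Q/P,\qquad g=-i/P. \tag{4.1}$$
Write $\partial_m=\partial/\partial\phi_m$. For $v=1$, (1.9) says that monomials whose indices do not sum to zero have average zero. For $v=e^{in\theta}$ with $n\ge1$, it says that $\langle\mathcal L_nF\rangle=0$, where
$$\mathcal L_n=\sum_{m\ne0}(m+n)\phi_{m+n}\partial_m-Qn\,\partial_{-n}+n(P+Qn)\phi_n-\sum_{j=1}^{n-1}j(n-j)\phi_j\phi_{n-j}. \tag{4.2}$$
For $v=e^{-in\theta}$ it gives the mirror image of this equation.

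For a polynomial $F(\phi)$, let $(\Phi F)(y)$ be the average over $\xi$ of $F$ evaluated at
$$\phi_n=\xi_n+iy_n/|n|. \tag{4.3}$$
The map $\Phi$ is invertible. It preserves the sum of the indices, and it raises the degree in neither the positive nor the negative modes. Gaussian integration by parts gives
$$\frac\partial{\partial y_m}\Phi=\frac i{|m|}\Phi\,\partial_m,\qquad iy_m\Phi=\Phi\,Y_m,\qquad Y_m:=|m|\phi_m-\partial_{-m}.$$
Consequently
$$iP\Lambda_n\Phi=\Phi\Big[(P+Qn)Y_n+P\partial_{-n}-\sum_{j=1}^{n-1}Y_jY_{n-j}+\sum_{m\ne0,-n}\operatorname{sgn}(m)Y_{m+n}\partial_m\Big].$$

In the last sum, the second derivatives with $m>0$ cancel those with $m<-n$. Those with $-n<m<0$ cancel the second derivatives in $\sum Y_jY_{n-j}$. In all three ranges the total coefficient of $\phi_{m+n}\partial_m$ is $m+n$. Therefore
$$iP\Lambda_n\Phi=\Phi\mathcal L_n. \tag{4.4}$$
By Proposition 4, the Ward identities have exactly one normalized solution to each degree. We denote it by $E[F]=\langle\Phi F\rangle$. We do not yet know that $E$ is positive.

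Two bounds follow from (2.4). First, for $n\ge1$,
$$|E[\phi_n\phi_{-n}]|=n^{-2}|(y_n,(1-G_n)y_n)|\le Q/P. \tag{4.5}$$

Second, consider a finite sum $\ell=\sum_n\ell_n\phi_n$ with $\ell_{-n}=\bar\ell_n$, and put $V=\sum_{n>0}|\ell_n|^2/n$. The $j$th power of $\sum_{n>0}\ell_{\pm n}y_n/n$ has norm $(j!V^j)^{1/2}$ in $\mathcal F$. So the $m$th moment of the part of $\ell$ that involves $y$ has modulus at most $(2\sqrt V)^m\sqrt{m!}$. The same bound holds for the part that involves $\xi$. Hence
$$|E[\ell^m]|\le(4\sqrt V)^m\sqrt{m!}. \tag{4.6}$$
In particular, at most one probability law has the moments $E$.

## 5. Positivity for $\beta<0$ and $|\beta|=2$

We first compute $\Xi$. We use two standard identities for Hall–Littlewood polynomials in $N$ variables with parameter $q_1$ [18, Chapters III and VI]:
$$\prod_{i,j}\frac{1-q_1q_2z_i/z_j}{1-q_2z_i/z_j}=\sum_{\ell(\lambda)\le N}q_2^{|\lambda|}P_\lambda(z)Q_\lambda(z^{-1}),$$
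$$\frac1{N!}\int P_\lambda(z)Q_\lambda(z^{-1})\prod_{i\ne j}\frac{1-z_i/z_j}{1-q_1z_i/z_j}\prod_j\frac{d\theta_j}{2\pi}=\frac{(1-q_1)^N}{(q_1;q_1)_{N-\ell(\lambda)}}.$$
Here $(a;t)_m=\prod_{j=0}^{m-1}(1-at^j)$, and $\ell(\lambda)$ is the number of parts of $\lambda$. They show that the $N$-particle weight is
$$u^N\sum_{l=0}^N\frac{q_2^l}{(q_2;q_2)_l\,(q_1;q_1)_{N-l}}=O(u^N).$$
So the gas is normalizable and $N$ has all moments. Euler's identity gives
$$\Xi=\frac1{1-u}\prod_{j\ge1}\frac1{(1-uq_1^j)(1-uq_2^j)}. \tag{5.1}$$

Thus $\partial_P^2\log\Xi$ is the sum of $\hbar^2/(4\sinh^2(\hbar z/2))$ over $z=P$, $z=P+jb$ and $z=P+j/b$, with $j\ge1$. Each term has modulus at most $(\operatorname{Re}z)^{-2}$ and tends to $z^{-2}$. This proves (1.11).

Next we derive exact equations for the averages $\langle\cdot\rangle_\hbar$ in this gas. Let $Z$ be the configuration. Removing one particle from (1.10) gives
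$$\Big\langle\sum_i\chi(z_i,Z\setminus z_i)\Big\rangle_\hbar=u\kappa\Big\langle\oint_{|w|=1}\chi(w,Z)\prod_j\zeta(w/z_j)\zeta(z_j/w)\frac{dw}{2\pi iw}\Big\rangle_\hbar. \tag{5.2}$$

For distinct $z_j$, the function
$$\prod_j\zeta(z_j/w)^{-1}=\prod_j\frac{(w-q_1z_j)(w-q_2z_j)}{(w-z_j)(w-qz_j)}$$
has simple poles at $z_i$ and $qz_i$. Multiply it by $w^{n-1}$ with $n\ge1$ and sum the residues, using $\zeta(w/q)=\zeta(1/w)$. Writing $[w^{-n}]$ for a coefficient, here in the expansion at infinity, we find
$$[w^{-n}]\prod_j\zeta(z_j/w)^{-1}=\frac1\kappa\sum_iz_i^n\Big\{\prod_{j\ne i}\zeta(z_j/z_i)^{-1}-q^n\prod_{j\ne i}\zeta(z_i/z_j)^{-1}\Big\}. \tag{5.3}$$

Multiply (5.3) by a polynomial $F$ in the variables $\phi_m=-\hbar\sum_jz_j^m$, and apply (5.2). The averages converge absolutely by the Cauchy–Schwarz inequality, because (5.2) with $\chi=1$ shows that $\prod_j\zeta(w/z_j)$ is square integrable. To write the result, put
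$$A_\hbar(w)=\sum_{m\ge1}\frac{(1-q_1^m)(1-q_2^m)}{\hbar^2m}\phi_mw^{-m},\qquad D(w)=\sum_{m\ne0}w^m\partial_m,$$
and define $\bar A_\hbar$ by replacing $\phi_mw^{-m}$ with $\phi_{-m}w^m$. Then
$$\prod_j\zeta(z_j/w)=e^{\hbar A_\hbar},\qquad\prod_j\zeta(w/z_j)=e^{\hbar\bar A_\hbar}.$$
Adding a particle at $w$ changes $F$ into $e^{-\hbar D}F$. We obtain $\langle\mathcal R_n^\hbar F\rangle_\hbar=0$, where
$$\mathcal R_n^\hbar F=[w^{-n}]\Big\{e^{-\hbar A_\hbar}F-u\big(e^{\hbar\bar A_\hbar}-q^ne^{\hbar A_\hbar}\big)e^{-\hbar D}F\Big\}. \tag{5.4}$$
The gas is invariant under rotations and reflections, so the mirror equations hold as well.

Since $e^{-\hbar D}F$ is a Laurent polynomial in $w$, (5.4) is a polynomial in the $\phi_m$. Moreover, the equations close at each degree. Suppose $F=fe^-$ with $n+\deg f=\deg e\le d$, now in the variables $\phi_m$. Every monomial in (5.4) has index sum zero. The terms containing $A_\hbar$ do not raise the degree in the negative modes, and the term containing $\bar A_\hbar$ does not raise the degree in the positive modes. Hence $\mathcal R_n^\hbar F\in\mathcal A_d$.

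Now let $\hbar\to0$. Coefficientwise, $A_\hbar=A+O(\hbar)$ with $A=\sum_{m\ge1}m\phi_mw^{-m}$, and similarly $\bar A_\hbar=\bar A+O(\hbar)$. The terms of (5.4) without derivatives of $F$ are
$$[w^{-n}]\big(e^{-\hbar A_\hbar}+uq^ne^{\hbar A_\hbar}\big)F=\hbar^2[w^{-n}]\big(A^2-(P+Qn)A\big)F+O(\hbar^3).$$
The remaining terms equal $\hbar^2[w^{-n}](\bar A-A+Qn)DF+O(\hbar^3)$. Comparison with (4.2) gives
$$-\hbar^{-2}\mathcal R_n^\hbar F=\mathcal L_nF+O(\hbar) \tag{5.5}$$
in the finite-dimensional space $\mathcal A_d$.

Because the Ward identities have exactly one normalized solution, $\mathcal A_d$ has a basis consisting of $1$ together with some of the $\mathcal L_nF$ and their mirror images. Replace each of the latter by the corresponding left side of (5.5). For small $\hbar$ we still have a basis, and it converges to the original one. The functionals $\langle\cdot\rangle_\hbar$ and $E$ take the values $1,0,\dots,0$ on their respective bases. Therefore
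$$\langle F\rangle_\hbar\longrightarrow E[F]\qquad\text{for every polynomial }F. \tag{5.6}$$

By (4.6) and the method of moments, the finite-dimensional laws converge to those of a probability law $\nu_{Q,P}$ with moments $E$. By (4.5), its Fourier coefficients almost surely grow at most polynomially, so it is a law on distributions. This proves parts (a) and (b) of Theorem 3. Part (d) follows from uniqueness, once the weighted Gaussian field is shown to satisfy (1.9). That is done in Appendix B.

## 6. Diffeomorphisms and the thermodynamic limit

For smooth $v$, summing (1.8) over the Fourier modes of $v$ defines $\Sigma_v$ on all distributions. The identity (1.9) extends to such $v$ and to $F=e^{i\phi(f)}$, where $f$ is real and smooth with mean zero. For trigonometric polynomials this follows by expanding the exponential and using (4.6). The general case follows by truncation and (4.5).

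Join the identity to $\psi$ by a smooth path $\psi_t$, $0\le t\le1$. Put $v_t=\dot\psi_t\circ\psi_t^{-1}$, and let $\nu_t$ be the image of $\nu_{Q,P}$ under $\mathcal T_{\psi_t}$. Up to a constant factor, $F\circ\mathcal T_{\psi_t}$ is an exponential of the same kind, and
$$\partial_t(F\circ\mathcal T_{\psi_t})=\delta_{v_t}(F\circ\mathcal T_{\psi_t}).$$
So (1.9) gives an identity of finite measures,
$$\nu_t=\nu_0+\int_0^ta_{t'}\nu_{t'}\,dt',\qquad a_t=\Sigma_{v_t}\circ\mathcal T_{\psi_t}^{-1}.$$
Take densities with respect to $\nu_0+\int_0^1\nu_t\,dt$. For almost every $\phi$ they solve a scalar linear differential equation with continuous coefficient $a_t(\phi)$. Hence
$$\frac{d\nu_1}{d\nu_0}(\phi)=\exp\int_0^1\Sigma_{v_t}(\mathcal T_{\psi_t}^{-1}\phi)\,dt, \tag{6.1}$$
which proves Theorem 3(c). For smooth $\phi$, the exponent is the action of $\phi$ minus that of $\mathcal T_\psi^{-1}\phi$.

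To prove Theorem 2, place the field on a ring of length $L=2\pi/h$, with $P=\mu/h$. For a Schwartz function $f$ put
$$\phi^L(f)=\sum_{n\ne0}\phi_n\hat f(hn).$$
By (4.1), $(s,g)=(h\sigma,h\tau)$ with $\sigma=-Q/\mu$ and $\tau=-i/\mu$. The set $W(\sigma,\tau)$ lies in the closed left half-plane, so Proposition 5 applies at all wavenumbers.

By (4.3), the cumulants of the $\phi_n$ are
$$\frac{\delta_{r,2}}{|n_1|}+\frac{i^rC(\mathbf n)}{|n_1\cdots n_r|}.$$
For $\hat f_a\in C_c^\infty(\mathbb R\setminus\{0\})$, the cumulants of the $\phi^L(f_a)$ therefore converge to an integral of the form (1.7), with kernel
$$\frac{\delta_{r,2}|k_1|+i^rc(\mathbf k;\sigma,\tau)}{|k_1\cdots k_r|}. \tag{6.2}$$
With $x=-b^2$ we have
$$\sigma=\frac{x-1}{b\mu},\qquad\tau^2=\frac{x}{(b\mu)^2},\qquad i^r\tau^{r-2}=-\mu^{2-r}.$$
By (3.3), the kernel (6.2) is $T_r$; the term $j=0$ cancels $\delta_{r,2}|k_1|$.

For real $f$ in this class, (4.6) holds uniformly in $L$, so $\phi^L(f)$ converges in law and in moments. For any real Schwartz function, (4.5) gives
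$$\limsup_{L\to\infty}\langle\phi^L(f)^2\rangle\le\frac Q\mu\int|\hat f(k)|^2dk.$$
The class is dense in $L^2$. Hence $\langle e^{i\phi^L(f)}\rangle$ converges for every real Schwartz function $f$. The limit is positive definite, translation invariant and $L^2$-continuous. Minlos' theorem now supplies the field of Theorem 2.

## 7. Conclusion

The polynomials (3.3) describe the log-gas when $\beta>0$. They describe a real field when $\beta<0$, and also when $|\beta|=2$, $\beta\neq2$. The transformation $\beta\mapsto4/\beta$ is $b\mapsto1/b$, which in the gas (1.10) simply exchanges $q_1$ and $q_2$. With $z=|k|/\mu$, the first polynomials of [1] give the spectral density of the field as
$$T_2(k,-k)=\frac Q\mu\Big[1-Qz+\big(Q^2-\tfrac16\big)z^2-Q\big(Q^2-\tfrac12\big)z^3+O(z^4)\Big]. \tag{7.1}$$
By (3.4),
$$T_r(\mathbf k)\longrightarrow(-1)^r(r-2)!\,Q\mu^{1-r} \tag{7.2}$$
as $\mathbf k\to0$ along a ray in a chamber. So the field is never Gaussian.

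No other nonzero $\beta$, apart from the trivial case $\beta=2$, makes (1.6) the cumulants of a real field, even if complex $\mu$ is allowed. Indeed, by (7.2) both $Q/\mu$ and $Q/\mu^2$ would have to be real. Then $Q$ is real, so $b$ is real or $|b|=1$. The circle singled out numerically in [1] is thus exactly the non-real part of the set on which positivity holds.

We have not addressed the location of the zeros of the $p_j$. Nor have we identified the case $Q=2$ with critical chaos, included a bulk potential, or decided whether $\nu_{Q,P}$ is singular with respect to the free field when $Q<2$.

Finally, [1] noted the same symmetry in the first coefficients for the two-dimensional one-component plasma [19]. With $\Gamma/4=-b^2$ those coefficients are $-bQ$ and $b^2(1+6Q^2)/6$, and the second is a multiple of the central charge. This suggests that the symmetry there is also Liouville duality. Our argument does not settle whether it persists at order $k^8$.

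## Appendix A

Here we prove Proposition 5.

**Polynomiality.** We use the argument familiar from double Hurwitz numbers [20]. Fix the signs of the $k_a$ and iterate (3.2), always expanding in the first positive argument. This writes $c_{a,l}$ as a finite sum over connected directed graphs with $r$ legs.

The initial term is a single vertex with two legs. Each of the three terms proportional to $\tau$ adds a vertex, and turns one or two old legs into edges joining it. In the sum over $i$, the new edge is oriented by the sign of $k+k_i$. The inequalities in (3.2) say that every edge carries a positive flow. So each graph contributes the integral of a polynomial over the bounded polytope of nonnegative flows with sources $\mathbf k$.

Each vertex of this polytope is a flow supported on a spanning tree. Its edge values are of the form $\pm k_J$ or vanish identically. Within a chamber their signs are fixed. The face lattice is therefore constant, and the vertices depend linearly on $\mathbf k$. A barycentric triangulation shows that the integral is a polynomial. Its degree of homogeneity follows from (3.2).

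**A uniform bound.** We may assume $(\sigma,\tau)\ne0$. Fix $K_1<K_0$ and put
$$\Omega=\{t:1\notin tK_0W(\sigma,\tau)\}.$$
This is a proper subdomain of $\mathbb C$, star-shaped about $0$. For $\chi\in C^{r+1}$ supported in $\{K\le K_1\}$, let
$$I_h(t)=h^r\sum_{\mathbf n}\chi(h\mathbf n)\,C(\mathbf n)\big|_{(s,g)=(th\sigma,th\tau)}.$$
By Proposition 4 this is holomorphic in $\Omega$. We claim that
$$|I_h(t)|\le\text{const}\cdot\|\chi\|_{C^{r+1}}, \tag{A.1}$$
uniformly in $h$ and locally uniformly in $t$.

Extend $\chi$ to $\mathbb R^r$ with compact support in $\{\sum|k_a|<2K_0\}$. Use a partition of unity subordinate to boxes $\prod J_a$ with $\sum_a\max_{J_a}|k|\le2K_0$, and expand in a Fourier series on each box. This reduces the claim to products $\prod_a\chi_a(k_a)$, where $|\chi_a|\le1$ and $\chi_a$ is supported in $J_a$.

For such a product, $I_h$ is the joint cumulant of the linear forms $h\sum_n\chi_a(hn)y_n$. Their positive parts, and the mirror images of their negative parts, have norm at most $2K_0$ in $\mathcal F$. A product of $j$ of these has norm at most $\sqrt{j!}\,(2K_0)^j$. Only degrees $m\le K_0/h$ contribute to the moments. For these degrees, (2.3) gives
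$$\|G_m\|\le\exp\frac{|t\sigma|K_0}{\operatorname{dist}(1,tK_0W)}.$$
This proves (A.1).

By Section 3, the Taylor coefficients of $I_h$ at $0$ converge. Vitali's theorem gives a locally uniform limit $I(t)$ on $\Omega$.

**Pointwise convergence.** Let $\omega$ map the unit disc conformally onto $\Omega$, with $\omega(0)=0$. Re-expand formally,
$$c(\mathbf k;\omega(z)\sigma,\omega(z)\tau)=\sum_{m\geq0}d_m(\mathbf k)z^m.$$
On each chamber, $d_m$ is a polynomial of degree at most $m+1$. By (A.1) and Cauchy's estimate,
$$\Big|\int\chi\,d_m\,d\mathbf k\Big|\le C_RR^{-m}\|\chi\|_{C^{r+1}}\qquad\text{for every }R<1. \tag{A.2}$$

Let $\Pi$ be the polytope obtained by intersecting a closed chamber with $\{K\le K_1\}$. Let $\eta$ equal, on $\Pi$, the product of the $(r+2)$th powers of the nonnegative affine forms defining $\Pi$, and let $\eta=0$ elsewhere. Take $\chi=\eta\,\overline{d_m}$.

Markov's inequality states that $\sup_\Pi|\nabla d|\le C_\Pi(\deg d)^2\sup_\Pi|d|$ for every polynomial $d$. With constants $C$ independent of $m\geq1$, it gives
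$$\|\chi\|_{C^{r+1}}\le Cm^C\sup_\Pi|d_m|.$$
It also shows that $|d_m|\ge\frac12\sup_\Pi|d_m|$ on a ball in $\Pi$ whose radius and distance from $\partial\Pi$ are at least $(Cm^2)^{-1}$. Thus
$$\int\eta\,|d_m|^2\,d\mathbf k\ge C^{-1}m^{-C}\sup_\Pi|d_m|^2.$$

Together with (A.2), these inequalities give $\sup_\Pi|d_m|\le C_R'm^{2C}R^{-m}$. So $\sum d_mz^m$ converges uniformly on $\Pi$, locally uniformly for $|z|<1$. Its sum is the required continuation, and it integrates against any test function to the limit $I$. Letting $K_0$ decrease to $K(\mathbf k)$ completes the proof. ∎

## Appendix B

Here we verify (1.9) for the weighted Gaussian field when $0<b<1$. Put
$$\xi^\varepsilon(\theta)=\sum_me^{-\varepsilon|m|}\xi_me^{-im\theta},\qquad dM_\varepsilon=\exp\big(b\xi^\varepsilon-\tfrac12b^2\langle(\xi^\varepsilon)^2\rangle\big)d\theta,$$
and write $M_\varepsilon$ for the total mass. We use the following standard facts [21]. The measures $dM_\varepsilon$ converge weakly in probability to a nonzero measure without atoms. Every negative moment of $M_\varepsilon$ is bounded uniformly in $\varepsilon$.

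Fix $n\geq1$. Let $X$ be the vector field formed by the first two terms of (4.2), in the variables $\xi_m$. For $H=FM_\varepsilon^{-P/b}$, Gaussian integration by parts gives
$$\langle XH\rangle=\Big\langle\Big(\sum_{j=1}^{n-1}j(n-j)\xi_j\xi_{n-j}-Qn^2\xi_n\Big)H\Big\rangle. \tag{B.1}$$
To see this, sum first over $-R-n\le m\le R$, where the terms with $m>0$ cancel those with $m<-n$. Then let $R\to\infty$.

Differentiating $M_\varepsilon$ and integrating by parts in $\theta$, we find
$$XM_\varepsilon=-bn\xi_nM_\varepsilon+\int e^{in\theta}\big[n-bQne^{-\varepsilon n}+bJ_\varepsilon(\theta)\big]dM_\varepsilon, \tag{B.2}$$
where
$$J_\varepsilon(\theta)=\sum_l\big(e^{-\varepsilon|l-n|}-e^{-\varepsilon|l|}\big)\,l\,\xi_le^{-il\theta}.$$
The covariance $\Gamma_\varepsilon(\theta-\theta')=\langle J_\varepsilon(\theta)\xi^\varepsilon(\theta')\rangle$ satisfies
$$\Gamma_\varepsilon(\theta)=n\varepsilon\sum_le^{-2\varepsilon|l|}e^{-il\theta}+O(\varepsilon).$$
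It is bounded, tends to $n$ at $\theta=0$, and tends to zero uniformly away from $0$.

Multiply (B.2) by $FM_\varepsilon^{-P/b-1}$, average, and remove $J_\varepsilon$ by Gaussian integration by parts. There are three contractions.

1. The contraction with $F$ is $O(\varepsilon)$.
2. The contraction with the power of $M_\varepsilon$ is bounded by a constant times
$$\Big\langle|F|\,M_\varepsilon^{-P/b-2}\iint|\Gamma_\varepsilon(\theta-\theta')|\,dM_\varepsilon(\theta)\,dM_\varepsilon(\theta')\Big\rangle.$$
This tends to zero by the absence of atoms and the moment bounds.
3. The contraction with $dM_\varepsilon(\theta)$ replaces $bJ_\varepsilon$ by $b^2\Gamma_\varepsilon(0)$. The bracket in (B.2) then tends to $n(1-bQ+b^2)=0$.

It follows that $\langle F\,XM_\varepsilon^{-P/b}\rangle\to Pn\langle\xi_nFM^{-P/b}\rangle$. Substituting in (B.1) gives $\langle M^{-P/b}\mathcal L_nF\rangle=0$. The weighted law has finite moments and is invariant under rotations and reflections, so it satisfies all of (1.9). ∎

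## References

[1] P.J. Forrester, B. Jancovici and D.S. McAnally, Analytic properties of the structure function for the one-dimensional one-component log-gas, arXiv:cond-mat/0002060.

[2] N.S. Witte and P.J. Forrester, Loop equation analysis of the circular $\beta$ ensembles, *J. High Energy Phys.* (2015).

[3] P.J. Forrester, Differential identities for the structure function of some random matrix ensembles, arXiv:2006.00668.

[4] Y. Qu and B. Valkó, On the pair correlation function of the Sine$_\beta$ process, arXiv:2509.15446.

[5] T. Assiotis and J. Najnudel, Moments of C$\beta$E field partition function, Sine$_\beta$ correlations and stochastic zeta, arXiv:2602.08739.

[6] Y. Li, Y. Qu, B. Valkó and B. Virág, Analyticity of Sine$_\beta$ pair correlations, arXiv:2611.26344.

[7] Y. Huang, R. Rhodes and V. Vargas, Liouville quantum gravity on the unit disk, *Ann. Inst. H. Poincaré Probab. Statist.* 54 (2018).

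[8] G. Remy, The Fyodorov–Bouchaud formula and Liouville conformal field theory, *Duke Math. J.* 169 (2020).

[9] M. Ang and E. Gwynne, Supercritical Liouville quantum gravity and CLE$_4$, arXiv preprint (2023).

[10] V. Fateev, A. Zamolodchikov and Al. Zamolodchikov, Boundary Liouville field theory I, arXiv:hep-th/0001012.

[11] M. Nazarov and E. Sklyanin, Integrable hierarchy of the quantum Benjamin–Ono equation, *SIGMA* 9 (2013).

[12] R. Mickler and A. Moll, Spectral theory of the Nazarov–Sklyanin Lax operator, *SIGMA* 19 (2023).

[13] T. Jiang and S. Matsumoto, Moments of traces of circular beta-ensembles, *Ann. Probab.* 43 (2015).

[14] G. Moore, N. Nekrasov and S. Shatashvili, Integrating over Higgs branches, *Commun. Math. Phys.* 209 (2000).

[15] G. Felder and M. Müller-Lennert, Analyticity of Nekrasov partition functions, *Commun. Math. Phys.* 364 (2018).

[16] N. Nekrasov, BPS/CFT correspondence: non-perturbative Dyson–Schwinger equations and $qq$-characters, *J. High Energy Phys.* (2016).

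[17] B. Feigin, K. Hashizume, A. Hoshino, J. Shiraishi and S. Yanagida, A commutative algebra on degenerate $\mathbb{CP}^1$ and Macdonald polynomials, *J. Math. Phys.* 50 (2009).

[18] I.G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd edition, Oxford University Press (1995).

[19] P. Kalinay, P. Markoš, L. Šamaj and I. Travěnec, The sixth-moment sum rule for the pair correlations of the two-dimensional one-component plasma: exact result, arXiv:cond-mat/9907024.

[20] I.P. Goulden, D.M. Jackson and R. Vakil, Towards the geometry of double Hurwitz numbers, *Adv. Math.* 198 (2005).

[21] R. Rhodes and V. Vargas, Gaussian multiplicative chaos and applications: a review, *Probab. Surveys* 11 (2014).
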